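# Sequential Counterfactual Risk Minimization at Nearly the Cost of Bisection

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential counterfactual risk minimization (SCRM) improves a logging policy by repeatedly deploying learned policies. It is most useful when the best policy is too far away for importance sampling, which is where its existing guarantees become void. We study how many deployments this regime requires, for Gaussian policies with a linear mean and losses that are convex in the action and arbitrary in the context. For scalar actions, we give a polynomial-time procedure that reaches excess risk $\varepsilon$ against all models within distance $D$ using $O(\log(D/\varepsilon)\log\log(D/\varepsilon))$ deployments. Neither this number nor the sample size depends on the dimension, and no overlap or error bound is assumed. The count is optimal up to the iterated logarithm. Scalar actions are exceptional: from action dimension two onwards, polynomially many deployments are necessary when the sample size is polynomial. From action dimension $\log D$ onwards, the optimal number is $D^{2/3}$ up to logarithms, and an optimistic procedure attains it.

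## 1 Introduction

Counterfactual risk minimization (CRM) learns a policy by reweighting the actions of a logging policy (Bottou et al., 2013; Swaminathan and Joachims, 2015). It can only assess policies that resemble the one that produced the logs. Zenati et al. (2023) therefore proposed SCRM, which deploys the learned policy, collects new logs and learns again. Their experiments with Gaussian policies show that redeployment helps most when the optimal model is far from the logging model.

The available theory does not explain this regime. Between two Gaussian policies that are $D$ standard deviations apart, the importance weights have variance $e^{D^2}-1$. This quantity enters the known bounds, either directly or through the constant of a Hölderian error bound. A learner that stays within the reach of its own logs avoids the exponential cost, but needs roughly $D$ deployments.

We ask for the smallest number of deployments that reaches a distant optimum with polynomially many samples. We work with linear-mean Gaussian policies and losses that are convex in the action, as in pricing with concave revenue. Convex optimization suggests two answers. Cutting planes need about $d\log D$ deployments for $d$ parameters, and accelerated trust-region methods need about $D^{2/3}$. Both rates are optimal in their usual oracle models.

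Our main result is an exponential improvement on both when the action is a scalar, such as a price, a bid or a dose. First, we replace importance weights by a convex upper bound on the risk, in which each context uses the deployment that is informative for it. Second, we show that a few deployments along the learner's own past displacements keep this bound accurate on average over contexts. Finally, we prove that no comparable result holds for vector actions. The table summarizes the results for accuracy $\varepsilon=D^{-26}$, with sample size and action dimension polynomial in $D$.

| Action dimension | Sufficient deployments | Necessary deployments |
|---|---|---|
| $k=1$ | $O(\log D\,\log\log D)$ | $\Omega(\log D)$ |
| $k\ge2$ | $O(D^{2/3}\log D)$ | $\tilde\Omega\big(D^{2(k-1)/(3k+1)}\big)$ |
| $k\ge\log D$ | $O(D^{2/3}\log D)$ | $\tilde\Omega(D^{2/3})$ |

## 2 Related Work

Zenati et al. (2023) obtain fast rates for SCRM under bounded importance weights and a Hölderian error bound, and they suggest optimism as a direction for future work. Haddouche and Sakhi (2026) reuse all past logs, assuming that optimal actions are covered. Girard et al. (2026) remove bounded weights but keep the error bound, and Jin et al. (2022) require overlap only with the optimal policy. These works allow nonconvex losses and study the rate in the sample size. We assume convexity in the action, impose no coverage, and count deployments.

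Limited adaptivity is also studied in batch bandits (Perchet et al., 2016; Han et al., 2020) and in deployment-efficient reinforcement learning (Huang et al., 2022). Those analyses use finitely many arms or a linear model of the environment. Here only the policy is linear. The losses of different contexts may be unrelated, and a context need never occur twice.

Our scalar method draws on several earlier ideas. Piecewise-linear models are classical in separable convex programming (Hochbaum and Shanthikumar, 1990), and iterative refinement turns constant-factor models into linear convergence (Adil et al., 2019). Exploration at geometric scales appears in convex bandits (Bubeck and Eldan, 2016). Our schedule uses the binary decomposition of Fenwick (1994). The closest complexity result is that of Dong et al. (2022), who minimize a sum of low-dimensional convex functions with nearly linearly many queries, each addressed to one term. We must serve all terms with the same parameter, and we use nearly logarithmically many parameters in total.

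Finally, Carmon et al. (2020) established the exponent $2/3$ for general convex optimization with a ball oracle. Bubeck et al. (2019) and Carmon et al. (2023) obtain such local information by Gaussian reweighting. Our upper bound for vector actions transfers this known rate to deployments, with a short level-set proof in the style of Lan (2015). Our vector lower bound combines a chain, as in Woodworth and Srebro (2016), with walls in the spirit of Bubeck et al. (2019). Its new feature is that every term depends on as few as two known linear forms and is observed separately.

## 3 Counterfactual Learning of Distant Policies

This section sets up the model and the cost that we measure.

**Notations.** Norms are Euclidean or operator norms unless marked otherwise. The letters $c,C$ denote positive universal constants, and $\xi$ is a standard Gaussian vector.

### 3.1 Background

Contexts $x$ are drawn independently from an unknown distribution. Each has a known feature matrix $A_x\in\mathbb R^{k\times d}$ with $\|A_x\|\le1$. A model $\theta\in\mathbb R^d$ plays the policy
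$$\pi_\theta(\cdot\mid x)=\mathcal N(A_x\theta,I_k).$$
Action $a$ produces a loss $y$ with conditional mean $\ell(x,a)$. Distances are thus measured in standard deviations of the policy.

We place the logging model at the origin and compete with $\Theta=\{\theta:\|\theta\|\le D\}$, where $D\ge2$.

**Assumption 3.1 (Convex losses).** For every $x$, the function $\ell(x,\cdot)$ is convex and $1$-Lipschitz. Moreover $|\ell(x,0)|\le2D$ and $\mathrm{Var}(y\mid x,a)\le1$.

The risk is
$$L(\theta)=\mathbb E_x f_x(A_x\theta),\qquad f_x(z)=\mathbb E\,\ell(x,z+\xi).$$
Each $f_x$ is smooth, convex and $1$-Lipschitz. We fix $\theta^*\in\arg\min_\Theta L$ and write $L^*=L(\theta^*)$.

### 3.2 Sequential Designs

**Definition 3.1 (Deployments and excess risk).** A deployment selects one model $\vartheta\in\mathbb R^d$ and collects a batch of independent observations $(x,a,y)$ under $\pi_\vartheta$. An $(M,n)$-procedure makes at most $M$ deployments and collects at most $n$ observations in total. Its choices may be adaptive and randomized. It returns a model $\hat\theta$, whose excess risk is $L(\hat\theta)-L^*$.

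**Example 3.1 (Staying close to the logs).** Take one context, $k=d=1$, $A_x=1$ and $\ell(a)=|a-D|$. The weight $\pi_\theta/\pi_\vartheta$ has variance $e^{(\theta-\vartheta)^2}-1$ under $\pi_\vartheta$. Suppose that each new model must have weight variance at most $n$ under some earlier model. Each deployment then advances by at most $\sqrt{\log(1+n)}$. Reaching excess risk $1$ takes at least $(D-2)/\sqrt{\log(1+n)}$ such moves.

## 4 Convergence Guarantees Without Overlap

In Sections 4 and 5 we take $k=1$. We construct an upper bound on the risk and then choose deployments that keep it useful.

### 4.1 A convex counterfactual upper bound

Let $\theta_t\in\Theta$ be the current model and let $\vartheta_1,\dots,\vartheta_M$ be the models deployed so far. The *knots* of a context $x$ are the mean actions $A_x\vartheta_m$ that lie in $[-3D,3D]$. Define
$$
s_{t,x}(z)=\begin{cases}
f_x'(\text{smallest knot}\ge z)&\text{if }z\ge A_x\theta_t,\\
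f_x'(\text{largest knot}\le z)&\text{if }z<A_x\theta_t.
\end{cases}
$$
If the required knot does not exist, the value is $+1$ in the first case and $-1$ in the second. Our objective is
$$
\mathcal L_t(\theta)=L(\theta_t)+\mathbb E_x\int_{A_x\theta_t}^{A_x\theta}s_{t,x}(z)\,dz. \tag{1}
$$

We can minimize (1) without learning any individual $f_x$. Let $m(x,\theta)$ be the first deployment that provides the knot used in $s_{t,x}(A_x\theta)$, and set $m(x,\theta)=0$ if there is none. This index can be computed from the features. Take one unused observation $(x_m,a_m,y_m)$ from each deployment and one further unused context $x_0$. Set
$$
G(\theta)=\sum_{m=1}^M\mathbf 1\{m(x_m,\theta)=m\}\,y_m(a_m-A_{x_m}\vartheta_m)A_{x_m}^\top
+\mathbf 1\{m(x_0,\theta)=0\}\,s_{t,x_0}(A_{x_0}\theta)A_{x_0}^\top. \tag{2}
$$
The slope in the last term is a known sign.

**Proposition 4.1 (Counterfactual Upper Bound).** *The function $\mathcal L_t$ is convex and $\mathcal L_t\ge L$. For every $\theta\in\Theta$, $\mathbb E\,G(\theta)$ is a subgradient of $\mathcal L_t$ at $\theta$, and $\mathbb E\|G(\theta)\|^2\le49D^2$.*

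The proof is in Appendix A.1.

### 4.2 Learning strategy

The bound (1) is accurate if every context has knots at all geometric distances from its current mean action. Rebuilding these knots at each round would cost order $\log^2(D/\varepsilon)$ deployments overall. We instead repair them along the directions in which the model has moved.

For $t\ge1$, let $b(t)$ be the largest power of two dividing $t$, and put
$$v_t=\theta_t-\theta_{t-b(t)},\qquad \kappa_t=2^{-3b(t)-5}.$$
Let $T$ be the smallest integer with $0.95^TD\le\varepsilon$. For a confidence level $\delta$, set
$$J=\Big\lceil\log_2\frac{128D}{\varepsilon\delta}\Big\rceil,\qquad N=\Big\lceil\Big(\frac{448\,TD^2}{\varepsilon\delta}\Big)^2\Big\rceil.$$

**Algorithm 1: SCRM with dyadic sweeps.** Every deployment collects $2TN$ observations.

1. Set $\theta_0=0$ and draw $v_0\sim\mathcal N(0,D^2I_d)$. Deploy $\pm2^jv_0$ for all integers $|j|\le J$.
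2. For $t=0,\dots,T-1$:
   - If $t\ge1$, deploy $\theta_t\pm2^jv_t$ for all integers $j$ with $\kappa_t\le2^j\le8b(t)$.
   - Run $N$ steps of projected stochastic subgradient descent on $\mathcal L_t$ over $\Theta$, starting from $0$ and using (2). Let $w_t$ be the average iterate.
   - Set $\theta_{t+1}=(\theta_t+w_t)/2$.
3. Return $\theta_T$.

The half step ensures that each displacement $v_t$ can be extended slightly beyond $\theta_t$ without a large increase in risk.

### 4.3 Excess risk upper bound

For a round $t$, define the chain $t=t_0>t_1>\dots>t_I=0$ by $t_{i+1}=t_i-b(t_i)$. Each step clears the lowest nonzero binary digit. Hence the numbers $b(t_i)$ are distinct, and
$$b(t_i)\ge2^i,\qquad t-t_i<b(t_i)\qquad(i<I). \tag{3}$$
Define the errors
$$e_0=\mathbb E_x\Big[2^{-J-1}|A_xv_0|+D\|A_x\|\,\mathbf 1\{|A_xv_0|<2^{-J}D\}\Big],$$
$$e_\tau=\frac{\kappa_\tau}{4}\big\langle v_\tau,\nabla L(\theta_\tau+\kappa_\tau v_\tau)-\nabla L(\theta_\tau-\kappa_\tau v_\tau)\big\rangle\qquad(\tau\ge1).$$

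**Proposition 4.2 (Excess Risk Bound).** *At every round of Algorithm 1,*
$$\min_\Theta\mathcal L_t-L^*\le\frac45\big(L(\theta_t)-L^*\big)+\sum_{i=0}^Ie_{t_i}.$$

The proof is in Appendix A.2. Each $e_\tau$ with $\tau\ge1$ involves only the average risk along one line. This lets us control the errors of all contexts by earlier excess risks, with no dependence on the dimension.

## 5 Deployment Analysis

We now state the main result, which is proved in Appendix A.3.

**Proposition 5.1 (Deployment Upper Bound).** *Let $k=1$, $0<\varepsilon\le D/16$ and $\delta\in(0,1)$. Under Assumption 3.1, for every dimension and every context distribution, Algorithm 1 has excess risk at most $\varepsilon$ with probability at least $1-\delta$. It makes*
$$O\Big(\log\frac D\varepsilon\,\log\log\frac D\varepsilon+\log\frac1\delta\Big)$$
*deployments, each of size $O\big(D^4\log^3(D/\varepsilon)/(\varepsilon\delta)^2\big)$. Its running time is polynomial in $d$, $D$, $1/\varepsilon$ and $1/\delta$.*

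The classical bisection lower bound (Nemirovski and Yudin, 1983) extends to deployments, as we verify in Appendix C.1.

**Proposition 5.2 (Scalar Lower Bound).** *Let $k=d=1$ and $n\ge2$, with a single context and $A_x=1$. Suppose that an $(M,n)$-procedure has excess risk at most $\varepsilon$ with probability at least $1/2$ for every loss satisfying Assumption 3.1. Then*
$$M\ge c\log\frac{D}{\varepsilon+\sqrt{\log n}}-C.$$

**Discussion.** Suppose that $n$ is polynomial in $D$ and $\varepsilon\ge D^{-C}$. At fixed confidence, the two bounds then differ only by the iterated logarithm. Arbitrarily many parameters and unrelated contexts therefore cost almost no more deployments than a single scalar decision.

In original units, with distance $\delta_0$ and Lipschitz constant $\Lambda$, the ratio $D/\varepsilon$ becomes $\Lambda\delta_0/\varepsilon$. The policy variance affects the sample size but not our bound on the number of deployments.

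If the features contain an intercept, the first sweep can be deterministic. Choose $v_0$ with $A_xv_0=D$ for all $x$ and keep only $j\le0$. This sweep shifts every mean action by the same amount, at most $D$, and the proof uses no other knots from it.

## 6 Vector Actions

For $k\ge2$, a geometric sweep no longer surrounds the current action. We first give a general procedure and then show that a polynomial cost is unavoidable.

### 6.1 Optimistic deployments

A deployment at $\vartheta\in\Theta$ allows importance sampling on $Q_\vartheta=\{\theta\in\Theta:\|\theta-\vartheta\|\le1\}$. Appendix B shows that counterfactual learning on this set yields a model $z\in\Theta$ and an affine function $h$ with
$$h\le L\ \text{ on }\Theta,\qquad L(z)\le h+\eta\ \text{ on }Q_\vartheta, \tag{4}$$
for any prescribed $\eta>0$. We move the next deployment towards the smallest model that these lower bounds still allow to be good.

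**Algorithm 2: Optimistic SCRM.** Set $\alpha=D^{-2/3}$, $\eta=\alpha\varepsilon/16$, $u=0$ and $L_\pm=\pm(3D+\sqrt k)$. While $\Gamma=L_+-L_->\varepsilon$, run the following phase.

1. Set $\lambda=(L_++L_-)/2$, $K=\Theta$ and $p=0$.
2. Deploy $(1-\alpha)u+\alpha p$ and obtain $(z,h)$. Replace $K$ by $K\cap\{h\le\lambda\}$. If $K$ is empty, set $L_-=\lambda$ and end the phase.
3. Let $p'$ be the point of smallest norm in $K$. If $\|p'-p\|\le1/\alpha$, call the step *short* and set $u=z$. In either case, set $p=p'$.
4. If this phase has made $\lceil1/\alpha\rceil$ short steps, set $L_+=\lambda+\Gamma/4$ and end it. Otherwise return to step 2.

The output is $u$.

**Proposition 6.1 (Optimistic Upper Bound).** *Let $k\ge1$ and $\varepsilon,\delta\in(0,1)$. Under Assumption 3.1, Algorithm 2 has excess risk at most $\varepsilon$ with probability at least $1-\delta$. It makes $O(D^{2/3}\log(kD/\varepsilon))$ deployments, of size polynomial in $k$, $D$, $1/\varepsilon$ and $1/\delta$.*

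### 6.2 Deployment lower bound

**Proposition 6.2 (Vector Lower Bound).** *Let $k\ge2$ and $n\ge D$. There are a context distribution and features, with dimension and number of contexts polynomial in $D$, for which the following holds. Suppose that an $(M,n)$-procedure has excess risk at most $D^{-26}$ with probability at least $1/2$ for every loss satisfying Assumption 3.1. Then*
$$M\ge c\Big(\frac{D}{\log n}\Big)^{\omega_k}-2,\qquad\omega_k=\frac{2(k-1)}{3k+1}.$$
*This holds even if the context distribution is known, the losses are noiseless, and deployed models have arbitrary norm.*

The proof is in Appendix C.2. Since $\omega_2=2/7$, one additional action coordinate increases the number of deployments exponentially. For $k\ge\log D$ we have $2/3-\omega_k\le1/\log D$, so Algorithm 2 is optimal up to logarithmic factors.

## 7 Discussions

With scalar actions and convex losses, a distant optimal policy can be reached in nearly as few deployments as bisection needs. With sufficiently many action coordinates, the optimal rate is the accelerated one, and optimism achieves it.

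These results concern deployments of single members of the policy class, as in SCRM. A system that may enlarge the variance or randomize among models can explore widely in one deployment. Our exploratory models may also leave $\Theta$ and have high risk, so we make no claim about safety or regret. We have not optimized sample sizes or run experiments.

Two gaps remain. We do not know whether the factor $\log\log(D/\varepsilon)$ is necessary. For fixed $k\ge2$, we have only located the optimal exponent in $[\omega_k,2/3]$.

## Appendix

Appendix A treats scalar actions, Appendix B the optimistic procedure, and Appendix C the lower bounds.

We use the following standard guarantee (Nemirovski et al., 2009). Run $N$ steps of projected stochastic subgradient descent on a convex function over a closed convex set, starting within distance $R$ of a minimizer. Suppose that the subgradients are conditionally unbiased with second moment at most $B^2$. With step size $R/(B\sqrt N)$, the average iterate has expected suboptimality at most $RB/\sqrt N$.

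## A Analysis details

### A.1 Proof of Proposition 4.1

The function $s_{t,x}$ is nondecreasing with values in $[-1,1]$. It is at least $f_x'$ to the right of $A_x\theta_t$ and at most $f_x'$ to the left. The integral in (1) is therefore convex in $\theta$ and at least $f_x(A_x\theta)-f_x(A_x\theta_t)$. It follows that $\mathcal L_t$ is convex and dominates $L$. It has the subgradient
$$g=\mathbb E_x[s_{t,x}(A_x\theta)A_x^\top],\qquad\|g\|\le1.$$

For an observation from $\pi_\vartheta$, differentiating the Gaussian density gives
$$\mathbb E[y(a-A_x\vartheta)\mid x]=f_x'(A_x\vartheta).$$
The sets $\{x:m(x,\theta)=m\}$ partition the contexts, so $\mathbb E\,G(\theta)=g$.

When $A_x\vartheta$ is a knot and $a=A_x\vartheta+\xi$, we have $|\ell(x,a)|\le5D+|\xi|$. Hence
$$\mathbb E[y^2\xi^2\mid x]\le(5D+\sqrt3)^2+1\le47D^2.$$
The terms of (2) are independent, and their selection probabilities sum to one. Thus $\mathbb E\|G(\theta)\|^2\le\|g\|^2+47D^2\le49D^2$. ∎

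### A.2 Proof of Proposition 4.2

Fix $x$ and write $f=f_x$, $s=s_{t,x}$ and
$$z_i=A_x\theta_{t_i},\qquad h_i=|A_xv_{t_i}|.$$
For $i<I$ we have $h_i=|z_i-z_{i+1}|$, and we put $\rho_i=\kappa_{t_i}h_i$. Let $U=(A_x\theta^*-z_0)/5$, so that $|U|\le2D\|A_x\|/5$. The sweeps are symmetric, so by reflection we may assume $U\ge0$.

**Step: Finding a knot.** Suppose first that $h_I\ge2^{-J}D$, and fix $u\in(0,U]$. Let $i$ be the smallest index below $I$ with $h_i\ge2^{-i-1}u$, or let $i=I$ if there is none. Then
$$|z_i-z_0|\le\sum_{l<i}h_l<u. \tag{5}$$
Let $j$ be the integer with $2u\le2^jh_i<4u$.

This exponent does not exceed the range of the sweep at time $t_i$. If $i<I$, then $2^j<2^{i+3}\le8b(t_i)$ by (3). If $i=I$, then $2^j<4u/h_I\le1.6\cdot2^J$, so $j\le J$. Three cases remain.

*(a) The exponent $j$ belongs to the sweep.* By (5), the point $z_i+2^jh_i$ lies between $z_0+u$ and $z_0+5u$. It is therefore in $[-3D,3D]$ and is a knot. Hence
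$$s(z_0+u)\le f'(z_0+5u).$$

*(b) The exponent is too small and $i<I$.* Then $2^j\le\kappa_{t_i}/2$, so $u\le\rho_i/4$. The point $z_i+\rho_i$ is a knot, since $\rho_i\le D$. By (5) it exceeds $z_0+u$, and also $z_0+5u>z_i$. Hence
$$s(z_0+u)-f'(z_0+5u)\le f'(z_i+\rho_i)-f'(z_i-\rho_i).$$

*(c) The exponent is too small and $i=I$.* Then $u\le2^{-J-2}h_I$. We use the trivial bound $s(z_0+u)-f'(z_0+5u)\le2$.

**Step: Integrating.** If instead $h_I<2^{-J}D$, we use the trivial bound for every $u$, at a total cost of $2U\le D\|A_x\|$. In all cases,
$$
\begin{aligned}
\int_0^Us(z_0+u)\,du\le{}&\frac{f(A_x\theta^*)-f(z_0)}5+\sum_{i<I}\frac{\rho_i}4\big[f'(z_i+\rho_i)-f'(z_i-\rho_i)\big]\\
&+2^{-J-1}h_I+D\|A_x\|\,\mathbf 1\{h_I<2^{-J}D\}.
\end{aligned}
$$

**Step: Averaging over contexts.** The expression $\rho[f'(z+\rho)-f'(z-\rho)]$ is even in $\rho$. We may thus replace $\rho_i$ by $\kappa_{t_i}A_xv_{t_i}$, which shows that the $i$-th summand has expectation $e_{t_i}$. The last line has expectation $e_0$. Therefore
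$$\mathcal L_t\Big(\theta_t+\frac{\theta^*-\theta_t}5\Big)\le\frac45L(\theta_t)+\frac15L^*+\sum_{i=0}^Ie_{t_i}.$$
The point on the left belongs to $\Theta$. ∎

### A.3 Proof of Proposition 5.1

**Step: The good event.** For fixed $x$, the variable $A_xv_0$ is Gaussian with standard deviation $D\|A_x\|$. A standard Gaussian lies in $[-s,s]$ with probability at most $s$, so $\mathbb E\,e_0\le2^{1-J}D$. By Markov's inequality, $e_0\le\varepsilon/32$ with probability at least $1-\delta/2$.

Each evaluation of (2) uses fresh observations. Given everything examined so far, these are independent draws from their deployed policies. There are $TN$ evaluations, each using at most two observations per batch, so the batches suffice.

By Proposition 4.1, the conditional expected suboptimality of $w_t$ is at most $7D^2/\sqrt N$. Markov's inequality and a union bound give, with probability at least $1-\delta/2$,
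$$\mathcal L_t(w_t)\le\min_\Theta\mathcal L_t+\varepsilon/32\qquad\text{for all }t<T.$$
We work on the intersection of these two events.

**Step: The induction hypothesis.** Put $\Delta_t=0.95^tD$. We show by induction on $t$ that
$$L(\theta_s)-L^*\le\Delta_s\quad(s\le t),\qquad L(w_s)-L^*\le\Delta_s\quad(s<t). \tag{6}$$
The case $t=0$ holds because $L$ is $1$-Lipschitz. Assume (6) for some $t<T$, and note that $\Delta_t>\varepsilon$.

**Step: Bounding the errors.** Let $\tau=t_i$ with $i<I$, and write $b=b(\tau)$, $\kappa=\kappa_\tau$ and $\mu=2^{-b}$. Unrolling the half steps gives
$$\theta_\tau=\mu\theta_{\tau-b}+(1-\mu)\bar w,$$
where $\bar w$ is a convex combination of $w_{\tau-b},\dots,w_{\tau-1}$. Consequently
$$\theta_\tau+sv_\tau=\theta_{\tau-b}+(1+s)(1-\mu)(\bar w-\theta_{\tau-b}).$$
For $|s|\le\mu$, this point lies on the segment from $\theta_{\tau-b}$ to $\bar w$, which is contained in $\Theta$. By (6), the convex function $\psi(s)=L(\theta_\tau+sv_\tau)-L^*$ takes values in $[0,\Delta_{\tau-b}]$ on $[-\mu,\mu]$.

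Since $\kappa\le\mu/2$, both $\psi'(\kappa)$ and $-\psi'(-\kappa)$ are at most $2\Delta_{\tau-b}/\mu$. Thus
$$e_\tau=\frac\kappa4\big(\psi'(\kappa)-\psi'(-\kappa)\big)\le2^{-2b-5}\Delta_{\tau-b}.$$
By (3), $\Delta_{\tau-b}\le0.95^{-2b}\Delta_t\le2^b\Delta_t$. Hence $e_\tau\le2^{-b-5}\Delta_t$. The values of $b$ along the chain are distinct positive integers, so
$$\sum_{i<I}e_{t_i}\le\Delta_t/32.$$

**Step: Contraction.** Propositions 4.1 and 4.2 now give
$$L(w_t)-L^*\le\frac45\Delta_t+\frac{\Delta_t}{32}+\frac{2\varepsilon}{32}\le0.9\,\Delta_t.$$
By convexity, $L(\theta_{t+1})-L^*\le0.95\,\Delta_t$. This completes the induction, and $L(\theta_T)-L^*\le\varepsilon$.

**Step: Counting deployments.** The sweep at time $t\ge1$ contains $2(3b(t)+9+\log_2b(t))\le24\,b(t)$ models. At most $T/2^l$ rounds have $b(t)=2^l$. The total is therefore at most
$$4J+2+24\,T(1+\log_2T).$$
Since $T\le1+20\log(D/\varepsilon)$, the bounds on deployments and batch sizes follow. Each gradient step only computes and compares knots and projects onto a ball, so the running time is polynomial. ∎

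## B Proof of Proposition 6.1

**Step: Obtaining (4).** Deploy $\vartheta\in\Theta$. For $\theta\in Q_\vartheta$, the weight $W_\theta=\pi_\theta(a|x)/\pi_\vartheta(a|x)$ satisfies $\mathbb E\,W_\theta^4\le e^6$. The variables
$$W_\theta\,y\qquad\text{and}\qquad W_\theta\,y\,A_x^\top(a-A_x\theta)$$
are unbiased for $L(\theta)$ and $\nabla L(\theta)$. By Cauchy–Schwarz, their second moments are polynomial in $k$ and $D$.

Fix $\eta_0,\delta_0\in(0,1)$. Use one half of the batch for stochastic gradient descent on $Q_\vartheta$, and call its output $z$. Use the other half to form empirical means $\hat L$ and $\hat g$ at $z$. With a batch polynomial in $k,D,1/\eta_0,1/\delta_0$, the following three bounds hold with probability at least $1-\delta_0$:
$$L(z)\le\min_{Q_\vartheta}L+\eta_0,\qquad|\hat L-L(z)|\le\eta_0,\qquad\|\hat g-\nabla L(z)\|\le\eta_0.$$

The identity $\nabla^2f_x(\cdot)=\mathbb E[\nabla\ell(x,\cdot+\xi)\xi^\top]$ shows that $\nabla L$ is $1$-Lipschitz. For $\theta\in Q_\vartheta$ and $s=\sqrt{\eta_0}$, we get
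$$-\eta_0\le L(z+s(\theta-z))-L(z)\le s\langle\nabla L(z),\theta-z\rangle+2s^2.$$
Thus $\langle\nabla L(z),\theta-z\rangle\ge-3\sqrt{\eta_0}$. Define
$$h(\theta)=\hat L+\langle\hat g,\theta-z\rangle-3D\eta_0.$$
On $\Theta$, this function lies below the tangent of $L$ at $z$, and hence below $L$. On $Q_\vartheta$, it is at least $L(z)-3\sqrt{\eta_0}-6D\eta_0$. A polynomially small $\eta_0$ gives (4). We take $\delta_0$ equal to $\delta$ divided by the bound on deployments obtained below.

**Step: Correctness.** We maintain $L_-\le L^*$ and $L(u)\le L_+$. Both hold initially by Assumption 3.1. If $K$ becomes empty, some $h$ has $h(\theta^*)>\lambda$. Then $L^*>\lambda$, and the update of $L_-$ is valid.

In a short step, the point $(1-\alpha)u+\alpha p'$ lies in $Q_\vartheta$. Since $h(p')\le\lambda$, (4) gives
$$L(z)\le(1-\alpha)L(u)+\alpha\lambda+\eta.$$
This preserves $L(u)\le L_+$, because $\eta\le\alpha\Gamma/2$. After $\lceil1/\alpha\rceil$ short steps,
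$$L(u)-\lambda\le\frac{\Gamma}{2e}+\frac\eta\alpha\le\frac\Gamma4.$$
The update of $L_+$ is therefore valid too.

**Step: Counting deployments.** The point $p$ is the projection of the origin onto a convex set that contains $p'$. Hence $\|p'\|^2\ge\|p\|^2+\|p'-p\|^2$. In one phase, $\|p'-p\|>1/\alpha$ can therefore occur at most $\alpha^2D^2$ times, and the phase makes at most $2D^{2/3}+2$ deployments. Each phase multiplies $\Gamma$ by at most $3/4$, so there are $O(\log(kD/\varepsilon))$ phases. ∎

## C Lower bounds

Both constructions use noiseless losses $y=\ell(x,a)$. Put $r=8\sqrt{\log n}$. Each coordinate of the action noise exceeds $r$ in absolute value with probability at most $2n^{-32}$.

### C.1 Proof of Proposition 5.2

**Step: Nested losses.** Let $J=\lfloor\log_{20}(D/(4\max\{r,\varepsilon\}))\rfloor$. We may assume $J\ge1$. Draw independent uniform signs $\zeta_1,\dots,\zeta_J$, and define
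$$\rho_j=\tfrac D2\,10^{-j},\qquad c_0=0,\qquad c_{j+1}=c_j+\zeta_{j+1}\rho_j,\qquad I_j=[c_j-5\rho_j,\,c_j+5\rho_j].$$
The intervals are nested and $|c_J|\le D$. Set
$$h_j(a)=2^{-j}|a-c_j|+\sum_{i<j}2^{1-i}\rho_i,\qquad\ell=\max_{0\le j\le J}h_j.$$
The difference
$$h_{j+1}(a)-h_j(a)=2^{-j}\big(\tfrac12|a-c_{j+1}|-|a-c_j|+2\rho_j\big)$$
is nonpositive outside $I_j$ and nonnegative on $I_{j+1}$. Outside $I_j$, the loss thus depends only on the first $j$ signs. On $I_J$ it equals $h_J$. Also $\ell(0)=5D/4$, so Assumption 3.1 holds.

We have $L(c_J)\le h_J(c_J)+1$. For $\theta\notin I_J$, Jensen's inequality gives
$$L(\theta)\ge h_J(\theta)\ge h_J(c_J)+10\max\{r,\varepsilon\}.$$
Every successful output therefore lies in $I_J$.

**Step: Revealing signs.** Clip the action noise to $[-r,r]$. This changes the run with probability at most $1/20$. Treat the output as one more deployment.

At a deployment $\vartheta$, suppose that $j$ signs have been revealed. Reveal the next sign, and repeat, as long as $j<J$ and the window $[\vartheta-r,\vartheta+r]$ meets $I_j$. The revealed signs then determine the loss on the whole window.

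The two candidates for $I_{j+1}$ are at distance $\rho_j>2r$, so the window meets at most one of them. Each new sign thus stops the process with conditional probability at least $1/2$. The expected total number of revealed signs is at most $2(M+1)$.

An output in $I_J$ reveals all $J$ signs. Markov's inequality gives $1/2\le2(M+1)/J+1/20$, and hence $M+1\ge J/5$. ∎

### C.2 Proof of Proposition 6.2

We may assume $k\le\lceil\log D\rceil+1$. Further action coordinates can be ignored by the loss, and they change the claimed bound by at most a factor $e$. For a large constant $C_0$, set
$$T=\big\lfloor(D/(C_0r^2))^{\omega_k}\big\rfloor.$$
The claim is trivial if $T<2$, so we assume $T\ge2$. In particular $D$ is large, and $T\le D^{2/3}$. Put
$$p=\frac1{60T^2},\qquad\beta=p^{1/(k-1)},\qquad\gamma=\frac\beta{2r},\qquad w=\frac{4r}\gamma.$$
Since $1/\omega_k=3/2+2/(k-1)$, taking $C_0\ge5760$ ensures
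$$12\,T^{3/2}w\le D. \tag{7}$$

**Step: Features.** Let $d=\lceil D^5\rceil$ and $m=\lceil D^{12}\rceil$. Consider layers $0,\dots,T$, each with $m$ vertices. A vertex carries a vector $v\in\mathbb R^d$ and a matrix $U\in\mathbb R^{(k-1)\times d}$. We say that $\theta\ne0$ *exposes* the vertex if
$$|\langle v,\theta\rangle|\ge r\|\theta\|/\sqrt d\qquad\text{or}\qquad\|U\theta\|_\infty\le\beta\|\theta\|/\sqrt d.$$
The origin exposes no vertex. We can choose the vertices so that:

1. The Gram matrix of all vectors $v$ and all rows of the matrices $U$ differs from the identity by at most $D^{-2}$ in each entry.
2. Every $\theta$ exposes at most a fraction $3p$ of each layer.

To see this, draw all entries independently from $\mathcal N(0,1/d)$. By Bernstein's inequality, each of the polynomially many conditions in property 1 fails with probability at most $2e^{-cD}$.

A fixed $\theta$ exposes a random vertex with probability at most $2e^{-r^2/2}+\beta^{k-1}\le2p$. The exposure sets are a fixed Boolean combination of $2k$ half-spaces in $\mathbb R^{kd}$. Their VC dimension $V$ is therefore $O(k^2d\log k)$ (Blumer et al., 1989), which is at most $D^6$.

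For a class of VC dimension $V$, the expected uniform deviation of empirical frequencies from probabilities is at most $C\sqrt{V/m}$ (Vershynin, 2018, Theorem 8.3.23). Here this is $O(D^{-3})$, whereas $p/(T+1)\ge D^{-2}/120$. Markov's inequality and a union bound show that both properties hold with positive probability. Fix such a choice.

**Step: Losses.** Write an action as $a=(a_1,a')$ with $a'\in\mathbb R^{k-1}$. There is one starting context, with
$$A=\tfrac12\begin{pmatrix}v_{0,1}^\top\\U_{0,1}\end{pmatrix},\qquad\ell(a)=\gamma(2Tw-a_1)_+.$$
For $1\le t\le T$ and $i,j\le m$, there is a *link* context with
$$A_{t,i,j}=\tfrac12\begin{pmatrix}(v_{t-1,i}-v_{t,j})^\top\\U_{t,j}\end{pmatrix}.$$
Contexts are uniform, and there are $N=1+Tm^2\le D^{25}$ of them. Property 1 gives $\|A\|\le1$ for each.

Set $i_0=1$ and draw $i_1,\dots,i_T$ independently and uniformly. The links $(t,i_{t-1},i_t)$ are *true*, and the others are *decoys*. Their losses are
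$$\ell_{\rm decoy}(a)=(\|a'\|_\infty-2r)_+,\qquad\ell_{\rm true}(a)=\max\{\ell_{\rm decoy}(a),\ \gamma(a_1-w)\}.$$
Assumption 3.1 holds, using (7) for the starting context. Write $v_t=v_{t,i_t}$ and $U_t=U_{t,i_t}$ for the hidden vertices.

**Step: A good model exists.** Let $B=6Tw$ and $\theta^\circ=B\sum_{t=0}^Tv_t$. By property 1, $|\langle v_t,\theta^\circ\rangle-B|\le1$ for every $t$, and $\|U\theta^\circ\|_\infty\le1$ for every vertex. In particular $\|\theta^\circ\|\le2\sqrt TB\le D$, by (7).

Every loss vanishes at $A_x\theta^\circ+\xi$ when $\|\xi\|_\infty\le r$. The Lipschitz property then gives
$$L^*\le L(\theta^\circ)\le ke^{-r^2/2}\le D^{-26}.$$

**Step: A successful output exposes the last hidden vertex.** By (7), $\gamma\ge4/D$. A successful output $\theta$ therefore has $L(\theta)\le2D^{-26}<\gamma/N$. The losses are nonnegative, so Jensen's inequality gives $\ell(x,A_x\theta)<\gamma$ for every context.

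Applying this to the starting context and the true links yields
$$\tfrac12\langle v_T,\theta\rangle>2Tw-1-T(w+1)\ge w,\qquad\tfrac12\|U_T\theta\|_\infty<2r+\gamma<\gamma w.$$
Hence $\|U_T\theta\|_\infty<\gamma\langle v_T,\theta\rangle$. Since $\gamma r<\beta$, the last hidden vertex is exposed.

**Step: Unexposed links look like decoys.** Let $z=A\theta$ on a link, and suppose that the true and decoy losses differ at some $a$ with $\|a-z\|_\infty\le r$. Then $\|a'\|_\infty<2r+\gamma(a_1-w)$, so
$$\|z'\|_\infty<3r+\gamma(z_1+r-w)\le\gamma z_1.$$
This forces $\theta\ne0$. If neither endpoint of the link were exposed, we would have
$$\|z'\|_\infty>\frac{\beta\|\theta\|}{2\sqrt d}=\frac{\gamma r\|\theta\|}{\sqrt d}>\gamma z_1,$$
a contradiction.

**Step: Conclusion.** Suppose $M+1\le T$, and treat the output as deployment $M+1$. Consider a reference run with the same contexts, noise and internal randomness. In this run, deployment $q$ is answered as if only the first $q$ true links were true.

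The $q$-th model of the reference run is independent of $i_q,\dots,i_T$. By property 2, it exposes one of these hidden vertices with probability at most $3pT$. The probability that this happens for some $q$ is at most $3pT^2=1/20$. The probability that some noise coordinate exceeds $r$ in absolute value is also at most $1/20$.

Outside these events, deployment $q$ exposes neither endpoint of any true link beyond the $q$-th. By the previous step and induction on $q$, the real run coincides with the reference run. Its output does not expose the last hidden vertex, and therefore fails.

The success probability, averaged over the hidden path, is thus at most $1/10$. A procedure that always succeeds with probability at least $1/2$ must have $M\ge T$, which proves the claim. ∎
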